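\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\ba}{\mathsf{a}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\co}{^{\mathrm{c}}}
\newcommand{\di}{^{\mathrm{d}}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Continuous Petri nets with one priority place]{Convergence to stationary solutions is undecidable for continuous Petri nets with one priority place}
\author{Claude}
\date{Autonomous unpublished manuscript}

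\begin{abstract}
Allamigeon, B\oe{}uf and Gaubert introduced a continuous dynamics for Petri nets with priorities, and asked how generally its trajectories converge to stationary solutions. We show that convergence from a given initial marking is undecidable. This holds for one fixed bounded net with rational parameters and two initially marked places which, like their model of an emergency call center, has one priority place and only two synchronizing transitions. For a second net of this kind, the throughput cannot be approximated even when convergence is promised. The first net can be chosen so that its discrete (fluid) dynamics stays within bounded distance of a stationary solution for all markings of the two places, whereas, for an open set of these markings, the continuous dynamics oscillates with a mean flow different from every stationary throughput. Thus, passing to the continuous model can create the pathology that it was meant to remove.
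\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Context}
The performance of a timed Petri net is commonly evaluated through the stationary solutions of a fluid model. Without priorities, this method is well founded: the throughput exists, it is that of a stationary solution, and it is given by a linear program~\cite{CGQ95,GG04,ABoG21}. With priorities, the dynamics is no longer monotone. In the model of the Paris emergency call center studied in~\cite{ABG15}, the discrete dynamics, in which holding times are fixed delays, can oscillate with a throughput different from the stationary one.

This led Allamigeon, B\oe{}uf and Gaubert~\cite{ABG16} to introduce a continuous dynamics, in which the tokens of a place are processed at a rate proportional to their number. They proved that the two dynamics have the same stationary solutions, and found numerically that the oscillations of the call center disappear in the continuous model. They left open the question of how generally convergence can be proved. They also raised the problem of deducing the limit flow from the initial marking, and solved it, under a spectral assumption, when the bottleneck places never change.

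The call center has very little nonlinearity. One place is subject to priority, its two output transitions have two upstream places each, and every other transition has a single upstream place. We call such nets \emph{elementary}. They have four policies, that is, four ways of choosing a bottleneck place for each transition. They are the first class to which one would try to extend a proof of convergence.

\subsection*{Contributions}
We show that neither question has an algorithmic answer, even for elementary nets that are strongly connected, conserve the number of tokens and have rational parameters.

We construct one such net for which it is undecidable, given the initial markings of two places, whether the continuous trajectory converges to a stationary solution. For a second net, no algorithm approximates the throughput to within a small fixed multiple of the number of tokens, even if convergence is promised (Theorem~\ref{th:main} and Corollary~\ref{cor:main}).

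We then show that the comparison observed in~\cite{ABG16} can be reversed (Theorem~\ref{th:compare}). In the first net, the throughput of the discrete dynamics is a linear function of the two markings, and it is a stationary throughput. The continuous dynamics instead has, for an open set of markings, a mean flow different from every stationary throughput.

Two synchronizations leave no room for building logic gates. We use them only to produce one kind of event, a \emph{pulse}, during which tokens wait in the priority place. The configuration of a counter machine is stored in the time between consecutive pulses, and the program is stored in the oscillating modes of the linear part of the net. The linear part is designed in Section~\ref{sec:kernel}, and the simulation is proved in Section~\ref{sec:pulses}. The nets are built in Section~\ref{sec:net} and analyzed in Section~\ref{sec:proofs}.

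\subsection*{Related work}
The comparison of trajectories with stationary solutions in the presence of priorities is stated as an open problem in~\cite{ABoG21}. Allamigeon, Capetillo and Gaubert~\cite{ACG24} give spectral conditions for the existence of stationary solutions; that result does not concern convergence.

The closest undecidability results are those of Haddad, Recalde and Silva~\cite{HRS06,RHS10}. They simulate counter machines by continuous Petri nets with firing rates on transitions, with no restriction on synchronizations, and deduce that the existence of a steady state is undecidable. Baeumer and Kresin~\cite{BK26} prove that global attractivity is undecidable for the equation $\dot x=-x+\max(Ax,0)$, the dimension being part of the input. Gamarnik and Katz~\cite{GK09} prove that stability is undecidable for deterministic queueing networks with priorities. In these works, the logic of the machine is implemented by many nonlinear elements. In an elementary net, only the linear part can be designed.

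We borrow several classical ideas. The encoding of machines by multiplications depending on a residue class is due to Conway~\cite{Con72}. Koiran and Moore~\cite{KM99} interpolated such maps by trigonometric expressions. The description of successive passages near a homoclinic orbit by damped oscillations goes back to Shilnikov~\cite{Shi65}. Lemma~\ref{lem:positive} is a rational special case of the representation theory of phase-type distributions~\cite{OC90}.

\section{Elementary nets and their dynamics}\label{sec:model}

\subsection{General notation}
In a convolution $\varphi*\psi$, functions are taken to be zero on $(-\infty,0)$, so that $\varphi*1$ is the primitive of $\varphi$. We write $\delta_a$ for the Dirac mass at $a$, $\delta=\delta_0$, $E_\tau(t)=\tau^{-1}e^{-t/\tau}$ and $y^\pm=\max(\pm y,0)$. The space of real integrable functions on $[0,\infty)$ is $L^1$. The Laplace transform of $\varphi$ is $\hat\varphi$; when it is rational, it is extended to $\CC$.

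\subsection{Continuous dynamics}
A Petri net without self-loops is \emph{elementary} if it has the following form. One place $p_0$ has two output transitions $q_+$ and $q_-$, and $q_+$ has priority. The transition $q_\pm$ has exactly one other upstream place $p_\pm$, of which it is the only output. The arc from $p_-$ to $q_-$ has a valuation $W$, and the three other arcs entering $q_\pm$ have valuation one. Every other transition has a single upstream place. Each place $p$ has a holding time $\tau_p>0$. Each place $p\notin\{p_0,p_+,p_-\}$ routes its tokens to its outputs $q$ in proportions $\mu_{qp}>0$ of sum one.

We recall the dynamics of~\cite{ABG16} for these nets. Place $p$ contains $m_p\geq0$ tokens under processing and $w_p\geq 0$ waiting tokens. Transition $q$ has a locally bounded flow $f_q\geq0$, and its counter is $z_q=f_q*1$. Let $a^+_{qp}$ and $a^-_{qp}$ be the valuations of the arcs from $q$ to $p$ and from $p$ to $q$. The functions $m,w$ are absolutely continuous and, almost everywhere,
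\[
\dot m_p=\sum_q a^+_{qp}f_q-\frac{m_p}{\tau_p}\,,\qquad
\dot w_p=\frac{m_p}{\tau_p}-\sum_q a^-_{qp}f_q\,.
\]
For $p\notin\{p_0,p_+,p_-\}$, we have $w_p=0$ and $a^-_{qp}f_q=\mu_{qp}m_p/\tau_p$. We index the three remaining places by $a\in\{0,+,-\}$, and $q_\pm$ by $\pm$. Let $X_a=(m_a/\tau_a)*1$ count the processed tokens, so that
\begin{equation}\label{eq:w}
w_0=X_0-z_+-z_-\,,\qquad w_+=X_+-z_+\,,\qquad w_-=X_--Wz_-\,.
\end{equation}
The priority rule reads
\begin{equation}\label{eq:rule}
w_0w_+=w_0w_-=0\,,\qquad f_+=\min(\dot X_0,\dot X_+)\,,\qquad f_-=\min(\dot X_0-f_+,\dot X_-/W)\,,
\end{equation}
where a term involving $\dot X_a$ is omitted when $w_a>0$. The initial condition attached to a marking $M$ is $m(0)=M$, $w(0)=0$. Multiplying $M$ by a positive number multiplies the trajectory by this number.

\begin{proposition}\label{prop:wellposed}
For nonnegative $w$ and $f$, the rule~\eqref{eq:rule} is equivalent to
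\begin{equation}\label{eq:compl}
w_0w_+=w_0w_-=0\,,\qquad w_+f_-=0\quad\text{almost everywhere.}
\end{equation}
Every initial marking of an elementary net determines a unique trajectory.
\end{proposition}

\begin{proof}
Under~\eqref{eq:rule}, $w_+>0$ forces $w_0=0$, $f_+=\dot X_0$ and $f_-=0$. Conversely, assume~\eqref{eq:compl}. Almost everywhere on $\{w_a=0\}$, we have $\dot w_a=0$. Hence every term present in the second minimum equals $f_-$, and every term present in the first one is at least $f_+$. Moreover, $f_+=\dot X_+$ if $w_+=0$, and $f_+=\dot X_0$ otherwise.

Let $Z=\min(X_0,X_++X_-/W)$. The first part of~\eqref{eq:compl} gives $z_++z_-=Z$. Then $w_+=X_+-Z+z_-$, and the second part gives $z_-(t)=\max_{[0,t]}(Z-X_+)$ by Skorokhod's reflection lemma. Conversely, for nondecreasing locally Lipschitz $X_a$ vanishing at $0$, these two formulas give $w\geq0$ and~\eqref{eq:compl}. They also give nondecreasing counters, since $\dot z_+$ equals $\dot Z$ on $\{w_+>0\}$ and $\dot X_+$ on $\{w_+=0\}$, almost everywhere. The resulting map $X\mapsto z_\pm$ is causal and Lipschitz in the supremum norm. The rest of the net is linear: each $X_a$ is a fixed nondecreasing smooth function plus convolutions of $z_\pm$ with nonnegative smooth kernels. Picard iteration yields existence and uniqueness.
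\end{proof}

The \emph{throughput} is the limit of $z_-(t)/t$, when it exists. In a bounded net, the stationary solutions of~\cite{ABG16} are the constant solutions $(m,w,f)$.

\subsection{Discrete dynamics}
Suppose that the holding times are multiples of a step $t_{\mathrm{s}}$. In the discrete dynamics, taken with fluid routing as in~\cite{ABG15,ABG16}, a token entering $p$ becomes available exactly $\tau_p$ time units later. The initial tokens enter at time $0$. In other words, the kernel $E_{\tau_p}$ relating the processed tokens of $p$ to its input is replaced by $\delta_{\tau_p}$. The counters vanish at negative times, are constant between multiples of $t_{\mathrm{s}}$, and satisfy
\begin{equation}\label{eq:discrete}
z_+(t)=\min\bigl(X_0(t)-z_-(t-t_{\mathrm{s}}),\,X_+(t)\bigr)\,,\qquad
z_-(t)=\min\bigl(X_0(t)-z_+(t),\,X_-(t)/W\bigr)\,.
\end{equation}
A \emph{stationary solution} for a given marking is a family of affine counters satisfying these relations at all large multiples of $t_{\mathrm{s}}$. The slope of its counter $z_-$ is called a \emph{stationary throughput} of the marking.

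\subsection{Main results}
We say that an elementary net is \emph{closed and rational} if it is strongly connected, every transition produces as many tokens as it consumes, and the $\tau_p$ and $\mu_{qp}$ are rational. Such a net is bounded. Our nets have two distinguished places $p_1,p_2$. The marking $(M_1,M_2)$ puts $M_i$ tokens in $p_i$ and none elsewhere.

\begin{theorem}\label{th:main}
Let $H\subset\N$ be recursively enumerable. There exist $c>0$, two closed and rational elementary nets $\Ncal$ and $\Ncal'$, and for each of them a computable map from $n\in\N$ to positive integer markings $(M_1,M_2)$, whose continuous trajectories behave as follows.
\begin{enumerate}
\item[(i)] If $n\in H$, then, in both nets, $q_-$ stops firing after a finite time, and the trajectory converges to a stationary solution with zero flow.
\item[(ii)] If $n\notin H$, then, in both nets, the throughput exists and is at least $c(M_1+M_2)$. In $\Ncal$, neither $w$ nor $f$ has a limit. In $\Ncal'$, the trajectory converges to a stationary solution.
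\end{enumerate}
\end{theorem}

Taking $H$ nonrecursive, we obtain the following.

\begin{corollary}\label{cor:main}
For a fixed closed and rational elementary net, it is undecidable whether the continuous trajectory from a given integer marking $(M_1,M_2)$ converges to a stationary solution. For another such net and some $c>0$, no algorithm computes the throughput to within $c(M_1+M_2)/3$, even under the promise that the trajectory converges.
\end{corollary}

\begin{theorem}\label{th:compare}
The net $\Ncal$ can be chosen to have two further properties.
\begin{enumerate}
\item[(i)] There are $c_1,c_2>0$ such that, for every marking $(M_1,M_2)$, the counters of the discrete dynamics stay within bounded distance of a stationary solution of throughput $c_1M_1+c_2M_2$.
\item[(ii)] When $M_2/M_1$ lies in a certain nonempty open interval, the continuous trajectory does not converge, and no limit point of $z_-(t)/t$ is a stationary throughput of the marking.
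\end{enumerate}
\end{theorem}

The set $H$ is fixed from now on.

\section{Encoding a machine in a kernel}\label{sec:kernel}

\subsection{From the machine to a sum of damped oscillations}
We need a version of Conway's encoding with multipliers close to one.

\begin{lemma}\label{lem:conway}
There exist an integer $k$, functions $r(N)\in\Q\cap[0.9,1.1]$ and $\sigma(N)\in\{\pm1\}$ depending only on $\gcd(N,k)$, and a computable map $I\colon\N\to\N$, with the following properties. Let $b\geq1$ be coprime to $k$. Then $r(b)=\sigma(b)=1$. The sequence $N_1=bI(n)$, $N_{j+1}=r(N_j)N_j$ consists of positive multiples of $b$. We have $n\in H$ if and only if $\sigma(N_j)=-1$ for some $j$, and $N_j\to\infty$ if $n\notin H$.
\end{lemma}

\begin{proof}
Take a counter machine that halts exactly on the inputs in $H$~\cite{Min67}, and add a counter that counts its steps. Assign a prime $\pi_i$ to each counter, and a prime in $[x,2x]$ to each control state, where $x$ is large. Encode the configuration with state $\pi$ and counter values $n_i$ by $b\pi\prod_i\pi_i^{n_i}$. A move from $\pi$ to $\pi'$ multiplies this number by $\varrho\pi'/\pi$, where $\varrho$ is $1$ or some $\pi_i^{\pm1}$. The move is determined by which of the assigned primes divide the number.

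Subdivide each move by new state primes $\pi^{(1)},\dots,\pi^{(l)}$ such that $\varrho\pi^{(1)}/\pi$, $\pi^{(2)}/\pi^{(1)},\dots,\pi'/\pi^{(l)}$ lie in $[0.9,1.1]$. This requires a number of new primes bounded independently of $x$, each within one percent of a prescribed number of order $x$. They exist for large $x$ by the prime number theorem. Let $k$ be the product of all primes used, and let $r$ be the multiplier of the subdivided machine. Set $r(N)=1$ in the halting state, and also when $N$ is not divisible by exactly one state prime. Set $\sigma(N)=-1$ exactly when the prime of the halting state divides $N$.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $\omega>0$ be rational and $P=2\pi/(k\omega)$. There exist a set $\Lambda\subset\{-r\pm ij\omega: r\in r(\N),\ 1\leq j\leq 2k\}$, stable under conjugation, and nonzero $C_\lambda\in\Q(i)$ with $C_{\bar\lambda}=\overline{C_\lambda}$, such that $\Psi(T)=\sum_{\lambda\in\Lambda}C_\lambda e^{\lambda T}$ satisfies
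\begin{equation}\label{eq:Psi}
\Psi(PN+x)=\sigma(N)e^{-Pr(N)N}+O(x^2e^{-0.9PN})\qquad(N\geq1,\ |x|\leq1)\,.
\end{equation}
\end{lemma}

\begin{proof}
For each value $r$, the function $\sigma(N)\mathbf 1_{r(N)=r}$ is a rational combination of the functions $\mathbf 1_{d\mid N}=d^{-1}\sum_{j=1}^de^{2\pi ijN/d}$ with $d\mid k$. So it equals $\sum_{j=1}^kc_{rj}e^{ij\omega PN}$ with $c_{rj}\in\Q$. Put
\[
\Psi(T)=\Re\sum_{r,j}c_{rj}\,e^{(-r+ij\omega)T}\Bigl(1+\frac{r-ij\omega}{ik\omega}\,(e^{ik\omega T}-1)\Bigr)\,,
\]
and let $\Lambda$ be its set of exponents. Then $\Psi(PN)=\sigma(N)e^{-Pr(N)N}$, $\Psi'(PN)=0$ and $\Psi''(T)=O(e^{-0.9T})$.
\end{proof}

Thus $T\mapsto-\log\Psi(T)$ executes the machine on the multiples of $P$, and $\Psi$ becomes negative when it halts.

\subsection{Kernels with a homoclinic pulse}
Let $\ell>0$. With $K\in L^1$, we associate
\[
D=\delta-K\,,\qquad J=D*e^t\,,\qquad S=J*1=D*(e^t-1)\,,\qquad a(\lambda)=\int_0^\ell e^{\lambda(\ell-x)}S(x)\,dx\,.
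\]
Let $G$ be the locally integrable function such that $\delta-G$ is the convolution inverse of $D$. Put $u_*=S\mathbf 1_{[0,\ell]}$ and $Y_*(x)=e^x+(G*u_*)(x)$ for $x\in\R$. Then $Y_*=e^x$ on $(-\infty,0]$ and $Y_*=1+S$ on $[0,\ell]$. We call $K$ \emph{admissible} if:
\begin{enumerate}
\item[(A1)] $\hat D(1)=0$, $S(\ell)=0$ and $a(1)=e^\ell\hat D'(1)$;
\item[(A2)] $1$ is a simple zero of $\hat D$, and its only zero in $\Re s\geq0$;
\item[(A3)] $S>0$ on $(0,\ell)$, $S'(\ell)<0$, and $Y_*<1$ on $(\ell,\infty)$;
\item[(A4)] $\int_0^tS\geq c\min(t^2,t)$ for some $c>0$ and all $t\geq0$.
\end{enumerate}
By (A3), $u_*=(Y_*-1)^+$. We shall see that $Y_*$ tends to zero at both ends of $\R$, so that it is a homoclinic solution of $Y=e^x+G*(Y-1)^+$. Condition (A4) will serve to prove that $q_-$ stops for good.

\begin{lemma}\label{lem:base}
There exist $\ell$ with $e^\ell\in\Q$, and an admissible kernel $K_0$ with
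\[
\hat D_0(s)=\frac{(s-1)(s+c_0)}{(s+\zeta)(s+\bar\zeta)}\,,\qquad c_0>0\,,\quad\Re\zeta>0\,.
\]
Every $K$ that satisfies \textup{(A1)} and is close enough to $K_0$ in $L^1$ is admissible. For such a $K$, we have $R:=1/\hat D'(1)>0$, $\hat D(0)<0$, $G=-Re^t+G_{\mathrm{s}}$ with $G_{\mathrm{s}}\in L^1$, and $Y_*=G_{\mathrm{s}}*u_*$ on $[\ell,\infty)$.
\end{lemma}

\begin{proof}
For $D_0$ of the stated form with $\zeta\notin\R$, the function $S$ solves $S''+2\Re\zeta\,S'+|\zeta|^2S=c_0$, with $S(0)=0$ and $S'(0)=1$. Hence $S'+\bar\zeta S-c_0/\zeta=(1-c_0/\zeta)e^{-\zeta t}$. The two conditions $S(\ell)=0$ and $S'(\ell)=-c_0$ therefore amount to
\[
c_0(1+\zeta)e^{\zeta\ell}-c_0+\zeta=0\,.
\]
This holds at $(c_0,\zeta,\ell)=(1,i,3\pi/2)$, where the derivatives of the left-hand side in $\zeta$ and $c_0$ are $(1+\ell)(1-i)$ and $-i$. So $\zeta$ is locally a function of $(c_0,\ell)$, with $\partial\zeta/\partial c_0=(i-1)/(2+2\ell)$ at that point. Decrease $c_0$ slightly to get $\Re\zeta>0$, and then move $\ell$ slightly to get $e^\ell\in\Q$.

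The transform of $S(\ell+\cdot)$ is $c_0(1-s)/(s(s+\zeta)(s+\bar\zeta))$, which vanishes at $s=1$. Thus $e^{-\ell}a(1)=\hat S(1)=\hat D_0'(1)$, and (A1) holds. Condition (A2) is clear. The function $G$ is a combination of $e^t$ and $e^{-c_0t}$, and (A1) cancels the term $e^x$ of $Y_*$ for $x\geq\ell$. So $Y_*(x)=e^{-c_0(x-\ell)}$ there. As $(c_0,\zeta,\ell)\to(1,i,3\pi/2)$, the function $S$ tends to $1-\cos t+\sin t$ in $C^1$ on compact sets, while $\int_0^tS-c_0t/|\zeta|^2$ stays uniformly bounded. The limit function is positive on $(0,3\pi/2)$ with simple zeros at the ends. Its primitive $t-\sin t+1-\cos t$ is positive for $t>0$. This gives (A3) and (A4).

Now let $K$ satisfy (A1) and tend to $K_0$ in $L^1$. Since $\hat K(1)=1$, we have $J(t)=\int_t^\infty e^{t-x}K(x)\,dx$, so $J=S'$ converges in $L^1$ and uniformly. Hence $S$ changes by $o(1)\min(t,1)$, which preserves (A4). As $S(0)=S(\ell)=0$, the first two conditions of (A3) are preserved too.

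The element $D+2J$ of the Banach algebra $\R\delta\oplus L^1$ has transform $\hat D(s)(s+1)/(s-1)$. It is invertible for $K=K_0$, hence for $K$ near $K_0$, with an inverse $F$ depending continuously on $K$. This gives (A2). Moreover, $\delta-G=F+2F*e^t$, so for $t>0$,
\[
G(t)=-2\hat F(1)e^t+G_{\mathrm{s}}(t)\,,\qquad G_{\mathrm{s}}(t)=-F(t)+2\int_t^\infty e^{t-x}F(x)\,dx\,.
\]
Here $2\hat F(1)=R$, and $G_{\mathrm{s}}\in L^1$ depends continuously on $K$. By (A1), $Y_*=G_{\mathrm{s}}*u_*$ on $[\ell,\infty)$. Therefore $Y_*$ and $Y_*'=G_{\mathrm{s}}*u_*'$ converge uniformly on this interval. As $Y_*(\ell)=1$, the last condition of (A3) follows. Finally, $R>0$ because $a(1)>0$, and then $\hat D(0)<0$ by (A2).
\end{proof}

\subsection{A rational kernel containing the program}
Fix $\ell$ and $K_0$ as in Lemma~\ref{lem:base}. The entire function $a$ associated with $K_0$ is not identically zero. We can thus fix a rational $\omega>0$ such that $a$ does not vanish on the set $\Lambda$ of Lemma~\ref{lem:interp}. Let $\Lambda^+$ be the part of $\Lambda$ in the upper half-plane.

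\begin{proposition}\label{prop:kernel}
Arbitrarily close to $K_0$ in $L^1$, there is an admissible kernel $K$ which is a finite sum $\sum_{j\geq4}k_je^{-jt}$ with $k_j\in\Q$, and has the following properties. First, $K(0)=K'(0)=0$. Second, the zeros of $\hat D$ in $\Re s\geq-2$ are the points of $\Lambda\cup\{1\}$, and they are simple. Third,
\begin{equation}\label{eq:residues}
\lambda\,a(\lambda)^2=C_\lambda\,\hat D'(1)\,\hat D'(\lambda)\qquad(\lambda\in\Lambda)\,.
\end{equation}
\end{proposition}

\begin{proof}
We shall use the following standard fact.
\begin{enumerate}
\item[($*$)] If $\Vcal$ is a dense subspace of a real normed space $\Xcal$, and $\Phi\colon\Xcal\to\R^d$ is continuous and affine, then every $x\in\Xcal$ is a limit of points $v\in\Vcal$ with $\Phi(v)=\Phi(x)$.
\end{enumerate}
Indeed, the linear part of $\Phi$ has the same image on $\Vcal$ as on $\Xcal$, so it has a right inverse from this image to $\Vcal$.

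\emph{Step 1: prescribing the zeros and the derivatives.}
Define $Q$ by $\hat Q(s)=\prod_{\lambda\in\Lambda\cup\{1\}}(s-\lambda)/(s+3)$. The quotient $\hat D_0/\hat Q$ is a product of factors $(s+\beta)/(s+\beta')$ with $\Re\beta,\Re\beta'>0$. Each factor is the exponential of the transform of $(e^{-\beta't}-e^{-\beta t})/t$. Hence $D_0=Q*\exp(L_0)$ for some $L_0\in L^1$, where $\exp$ is the convolution exponential.

As $L$ ranges over the integrable functions with compact support in $[\ell,\infty)$, the pairs $(L,(\hat L(\lambda))_{\lambda\in\Lambda^+})$ are dense in $L^1[\ell,\infty)\times\CC^{\Lambda^+}$. Otherwise, by the Hahn--Banach theorem, a nontrivial combination of the $e^{-\lambda t}$, $\lambda\in\Lambda$, would be bounded on $[\ell,\infty)$, although its transform has poles in $\Re s>0$. By ($*$), we can therefore find a compactly supported $L$, equal to $L_0$ on $[0,\ell]$ and arbitrarily close to $L_0$ in $L^1$, with $\hat L(1)=\hat L_0(1)$ and with any prescribed values $\hat L(\lambda)$, $\lambda\in\Lambda^+$.

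Put $D_1=\delta-K_1=Q*\exp(L)$. Then $K_1$ belongs to $\Xcal:=L^1(e^{2t}dt)$, and $\hat D_1$ has the required zeros. Since $D_1=D_0*\exp(L-L_0)$, the kernel $K_1$ is close to $K_0$ in $L^1$, equals $K_0$ on $[0,\ell]$, and satisfies $\hat D_1'(1)=\hat D_0'(1)$. So $K_1$ satisfies (A1), and has the same function $a$ as $K_0$. Finally, $\hat D_1'(\lambda)=\hat Q'(\lambda)e^{\hat L(\lambda)}$ can be given any nonzero value. We choose the value required by~\eqref{eq:residues}.

\emph{Step 2: integer exponents.}
Let $\Vcal$ be the real span of the functions $e^{-jt}(1-e^{-t})^2$, $j\geq4$, and let $\Vcal_d$ be the span of the first $d$ of them. By the Weierstrass and Hahn--Banach theorems, $\Vcal$ is dense in $\Xcal$. The quantities
\begin{equation}\label{eq:list}
S(\ell)\,,\qquad \hat D(\lambda)\,,\quad \hat D'(\lambda)\,,\quad a(\lambda)\qquad(\lambda\in\Lambda^+\cup\{1\})
\end{equation}
are continuous affine functions of $K\in\Xcal$. By ($*$), some $K_2\in\Vcal$ arbitrarily close to $K_1$ gives them the same values as $K_1$.

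The functions $e^{-\lambda t}$ and $te^{-\lambda t}$, $\lambda\in\Lambda\cup\{1\}$, are linearly independent on $[\ell,\infty)$. Hence, by adding to $K$ a function supported in $[\ell,\infty)$, we can shift $(\hat D'(\lambda))_{\lambda\in\Lambda^+}$ by any vector, without changing the other quantities~\eqref{eq:list}. By ($*$), the same can be done by adding elements of $\Vcal_d$, for $d$ large. Fix such a $d$ with $K_2\in\Vcal_d$.

\emph{Step 3: rational coefficients.}
On $\Vcal_d$, the quantities $\hat D(\lambda)$ and $\hat D'(\lambda)$ are affine in the $k_j$, with coefficients in $\Q(i)$. On the rational affine subspace where $\hat D$ vanishes on $\Lambda\cup\{1\}$, the same holds for all the quantities~\eqref{eq:list}. To see this, note that $S(\ell)$ and $a(\lambda)$ are the values at $\ell$ of the inverse transforms of
\[
\frac{\hat D(s)}{s(s-1)}\qquad\text{and}\qquad\frac{\hat D(s)}{s(s-1)(s-\lambda)}\,.
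\]
On that subspace, these fractions have only simple poles, located at integers. Their residues are affine in the $k_j$ over $\Q(i)$, and $e^\ell$ is rational.

Consequently, the kernels of this subspace that satisfy (A1) form a rational affine space containing $K_2$. Take a rational point $K_3$ of it near $K_2$. The defects $\lambda a(\lambda)^2/(C_\lambda\hat D'(1))-\hat D'(\lambda)$ of $K_3$ are small and belong to $\Q(i)$. The directions in $\Vcal_d$ that change only the $\hat D'(\lambda)$, $\lambda\in\Lambda^+$, among the quantities~\eqref{eq:list} form a rational subspace. By Step~2, it is mapped onto $\CC^{\Lambda^+}$, by a rational linear map. A rational right inverse of this map corrects the defects. We obtain a rational $K$, arbitrarily close to $K_1$ in $\Xcal$, that satisfies (A1) and~\eqref{eq:residues}, and for which $\hat D$ vanishes on $\Lambda\cup\{1\}$.

Convergence in $\Xcal$ implies uniform convergence of the transforms on $\Re s\geq-2$, where $\hat D_1$ tends to $1$ at infinity. By Rouch\'e's theorem, these zeros of $\hat D$ are simple, and there is no other in this half-plane. Lemma~\ref{lem:base} gives admissibility.
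\end{proof}

We fix this kernel. The fraction $\hat G=1-1/\hat D$ is $O(s^{-3})$ at infinity, so $G(t)=O(t^2)$ at $0$. Expanding it in partial fractions, we see that $G_{\mathrm{s}}$ and its derivatives are $O(e^{-0.9t})$, and that
\begin{equation}\label{eq:tail}
Y_*(\ell+t)=-\sum_{\lambda\in\Lambda}\frac{a(\lambda)}{\hat D'(\lambda)}\,e^{\lambda t}+O(e^{-2t})\qquad(t\geq0)\,.
\end{equation}

\section{Simulation by a train of pulses}\label{sec:pulses}

In this section, all constants depend only on the objects fixed in Section~\ref{sec:kernel}.

\subsection{From one pulse to the next}
For a continuous function $\varphi$ on $[-1,\infty)$, put
\[
\|\varphi\|=\sup_{x\geq-1}e^{0.9x}|\varphi(x)|\,,\qquad \Mcal(\varphi)=-R\int_0^\ell J(\ell-x)\varphi(x)\,dx\,.
\]
Since $J=S'$ and $S(0)=S(\ell)=0$, an integration by parts gives
\begin{equation}\label{eq:melnikov}
\Mcal(e^{\lambda x})=-R\lambda\,a(\lambda)\,.
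\end{equation}
We consider the equation
\begin{equation}\label{eq:local}
Y(x)=e^x+\varphi(x)+\int_{-1}^xG(x-x')\,u(x')\,dx'\,,\qquad u=(Y-1)^+\,,\qquad x\geq-1\,.
\end{equation}

\begin{lemma}\label{lem:pulse}
Let $\varepsilon=\|\varphi\|$ be small enough, and let $Y$ solve~\eqref{eq:local}. Then $Y=Y_*+O(\varepsilon)$ on $[-1,\ell+1]$. There is a number $\xi=\Mcal(\varphi)+O(\varepsilon^2)$ such that, for all $x\geq\ell+1$ with $\xi e^{x-\ell}\leq e^{-1}$,
\[
Y(x)=\xi e^{x-\ell}+Y_*(x)+O(\varepsilon e^{-0.9x})<1\,.
\]
If $\xi=e^{-T}>0$, then $Y(\ell+T+\cdot)$ solves~\eqref{eq:local} with a new function $\varphi_{\mathrm{new}}$, and
\[
\|\varphi_{\mathrm{new}}\|=O(e^{-0.9T})\,,\qquad \Mcal(\varphi_{\mathrm{new}})=\Psi(T)+O(e^{-2T}+\varepsilon e^{-0.9T})\,.
\]
\end{lemma}

\begin{proof}
The function $Y_*$ solves~\eqref{eq:local} for $\varphi=0$, so the first claim follows from Gronwall's lemma. On $[-1,\ell+1]$, the function $u-(Y-1)\mathbf 1_{[0,\ell]}$ is $O(\varepsilon)$, and it vanishes unless $|Y_*-1|\leq|Y-Y_*|$. As $Y_*-1$ has only two zeros, both simple, this function has $L^1$ norm $O(\varepsilon^2)$. Hence, on $[0,\ell]$, we have $(\delta-G)*(Y-1)=e^x-1+\varphi+O(\varepsilon^2)$, that is,
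\[
Y-1=S+D*\varphi+O(\varepsilon^2)\,.
\]
Define
\[
\xi=e^\ell-R\int_{-1}^{\ell+1}e^{\ell-x}u(x)\,dx\,,\qquad
\tilde\varphi(x)=\varphi(x)+\int_{-1}^{\ell+1}G_{\mathrm{s}}(x-x')u(x')\,dx'\quad(x\geq\ell+1)\,.
\]
Since $Ra(1)=e^\ell$ and $e^t*D=J$, we get $\xi=\Mcal(\varphi)+O(\varepsilon^2)$. Also $\tilde\varphi=Y_*+O(\varepsilon e^{-0.9x})$. For $x\geq\ell+1$, equation~\eqref{eq:local} becomes
\[
Y(x)=\xi e^{x-\ell}+\tilde\varphi(x)+\int_{\ell+1}^xG(x-x')u(x')\,dx'\,.
\]
We claim that $\xi e^{x-\ell}+\tilde\varphi(x)<1$ as long as $\xi e^{x-\ell}\leq e^{-1}$. Fix $x_1$ such that $Y_*\leq1/4$ beyond $x_1$. For $x\geq x_1$, the claim is clear. On $[\ell+1,x_1]$, it follows from (A3) and $\xi=O(\varepsilon)$. By uniqueness, $u$ vanishes in this range.

If $\xi=e^{-T}$, we can thus take $\varphi_{\mathrm{new}}=\tilde\varphi(\ell+T+\cdot)$. By~\eqref{eq:tail}, it differs from $-\sum_\lambda a(\lambda)e^{\lambda T}e^{\lambda x}/\hat D'(\lambda)$ by a function of norm $O(e^{-2T}+\varepsilon e^{-0.9T})$. By~\eqref{eq:melnikov} and~\eqref{eq:residues}, the value of $\Mcal$ on this expression is $\Psi(T)$.
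\end{proof}

\subsection{The whole computation}
Let $v(t)=(1-e^{-t})^3$. For $\eta>0$, let $y$ be the solution of the Volterra equation
\begin{equation}\label{eq:scalar}
y=-v+G*(y^+-\eta)\,.
\end{equation}
Put $\theta=1+\eta\hat G(0)$. We have $\theta>1$, since $\hat D(0)<0$.

\begin{proposition}\label{prop:simulation}
There are constants $b_0,C,c>0$ with the following property. Let $b\geq b_0$, and let $(N_j)$ be a sequence of integers $N_j\geq b$ with $N_{j+1}=r(N_j)N_j$. Suppose that
\begin{equation}\label{eq:eta}
\bigl|3R^2a(-1)\,e^{PN_1}\eta-1\bigr|<e^{-PN_1}\,.
\end{equation}
Then $0<\eta<1$, and $y=-v-\eta G*1\leq0$ on $[0,1]$. Moreover:
\begin{enumerate}
\item[(i)] If $\sigma(N_j)=1$ for all $j$, then $|y|+|\dot y|\leq C$ on $[0,\infty)$. There are times $t_j$ with $|t_{j+1}-t_j-\ell-PN_j|\leq1$, such that $y\leq0$ outside the windows $[t_j-1,t_j+\ell+1]$. On each window, both $y^+$ and $y^-$ have integral at least $c$.
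\item[(ii)] Otherwise, there are times $t_{\mathrm{e}}>0$ and $t_*\geq t_{\mathrm{e}}+cb$ such that $|y|+|\dot y|\leq C$ on $[0,t_*]$, and
\[
y(t)=-\theta-\theta e^{t-t_*}+y_1(t)<0\qquad(t\geq t_{\mathrm{e}})\,,
\]
where $|y_1|+|\dot y_1|+|\ddot y_1|\leq Ce^{-0.9(t-t_{\mathrm{e}})}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $a(-1)>0$, the number $\eta$ is positive and of order $e^{-PN_1}$. Put $Y=1+y/\theta$ and $u=(Y-1)^+$. We have $G*1=-Re^t+\hat G(0)+O(e^{-0.9t})$. So~\eqref{eq:scalar} reads
\[
Y=\xi_0e^t+\varphi_0+G*u\,,\qquad \xi_0=\eta R/\theta\,,\qquad \varphi_0=1-v+O(\eta e^{-0.9t})\,.
\]
Let $t_1=-\log\xi_0$. On $[0,1]$, we have $-v-\eta G*1\leq0$, because $G*1=O(t^3)$. On $[1,t_1-1]$, we have $\xi_0e^t+\varphi_0<1$, by the argument used for the claim in Lemma~\ref{lem:pulse}. Hence $u=0$ up to time $t_1-1$.

Thus $Y(t_1+\cdot)$ solves~\eqref{eq:local} with $\varphi_1=\varphi_0(t_1+\cdot)$, and $\|\varphi_1-3\xi_0e^{-x}\|=O(\xi_0^{1.9})$. By~\eqref{eq:melnikov} and~\eqref{eq:eta}, the corresponding number $\xi$ of Lemma~\ref{lem:pulse} is
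\[
\xi_1=3Ra(-1)\xi_0+O(\xi_0^{1.9})=e^{-PN_1}\bigl(1+O(e^{-0.9PN_1})\bigr)\,.
\]
For $b_0$ large, this is the case $j=1$ of the following statement: $Y(t_j+\cdot)$ solves~\eqref{eq:local} with a function $\varphi_j$, and
\begin{equation}\label{eq:induction}
\|\varphi_j\|\leq e^{-0.8PN_j}\,,\qquad \xi_j=e^{-T_j}\quad\text{with}\quad|T_j-PN_j|\leq e^{-0.5PN_j}\,.
\end{equation}
Assume it for $j$, and put $t_{j+1}=t_j+\ell+T_j$. Recall that $N_{j+1}\leq1.1N_j$. Lemma~\ref{lem:pulse} gives $\|\varphi_{j+1}\|=O(e^{-0.9PN_j})$, which is at most $e^{-0.8PN_{j+1}}$ for $b_0$ large. Applying the lemma again, and then~\eqref{eq:Psi}, we find
\[
\xi_{j+1}=\Psi(T_j)+O(e^{-1.7PN_j})=\sigma(N_j)\,e^{-PN_{j+1}}\bigl(1+O(e^{-0.6PN_j})\bigr)\,.
\]
If $\sigma(N_j)=1$, then~\eqref{eq:induction} holds for $j+1$, since $0.5N_{j+1}\leq0.55N_j$. If $\sigma(N_j)=-1$, then $\xi_{j+1}<0$, and $Y<1$ from time $t_{\mathrm{e}}=t_{j+1}+\ell+1$ on. In that case, we set $t_*=t_{j+1}+\ell-\log|\xi_{j+1}|$.

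Lemma~\ref{lem:pulse} gives the claims on the windows. It also bounds $Y$ uniformly, on $[0,\infty)$ in case~(i) and on $[0,t_*]$ in case~(ii). Write $Y=\Xi+\varphi_0+G_{\mathrm{s}}*u$, where $\dot\Xi=\Xi-Ru$. As $u$ is bounded, $\varphi_0+G_{\mathrm{s}}*u$ and its derivative are bounded. So are $\Xi$ and $\dot Y$ on the same interval. In case~(ii), $\Xi(t)=-e^{t-t_*}$ for $t\geq t_{\mathrm{e}}$. The function $y_1=\theta(\varphi_0+G_{\mathrm{s}}*u)$ decays as stated, because $u$ vanishes after $t_{\mathrm{e}}$.
\end{proof}

\section{Construction of the nets}\label{sec:net}

We now realize~\eqref{eq:scalar} with nonnegative quantities of tokens. A signed kernel is obtained as the difference between what is sent to $p_0$ and what is sent to $p_+$, since each token of $p_+$ deprives $q_-$ of a token of $p_0$.

\subsection{Routes and their two kernels}
A \emph{route} is a nonempty finite sequence $(\tau_1,\dots,\tau_l)$ of positive rationals. It stands for a chain of places with these holding times. Its continuous kernel is $E_{\tau_1}*\dots*E_{\tau_l}$, and its discrete kernel is $\delta_{\tau_1+\dots+\tau_l}$. A \emph{bundle} $\bb$ is a finite formal combination of routes with nonnegative rational weights. Its kernels $\bb\co$ and $\bb\di$ are defined by linearity. They have the same mass and the same first moment.

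Let $\alpha\in(0,1)$ be rational, and let $\Ecal$ be the rational span of the functions $e^{-\beta t}$ with $\beta\in\Q$, $\beta\geq\alpha$. We call $\varphi\in\Ecal$ \emph{positive} if $\inf_{t\geq0}e^{\alpha t}\varphi(t)>0$. Every element of $\Ecal$ becomes positive when a large multiple of a positive element is added to it.

\begin{lemma}\label{lem:positive}
Every positive $\varphi\in\Ecal$ is the continuous kernel of a bundle.
\end{lemma}

\begin{proof}
Write $\varphi(t)=e^{-\alpha t}\Pi(e^{-\epsilon t})$, where $\epsilon>0$ is rational and $\Pi$ is a rational polynomial, positive on $[0,1]$. By a theorem of Bernstein (see~\cite{PR00}), such a polynomial has nonnegative coordinates in the basis $x^j(1-x)^{d-j}$, $0\leq j\leq d$, for $d$ large. These coordinates are rational. The transform of $e^{-(\alpha+j\epsilon)t}(1-e^{-\epsilon t})^{d-j}$ is $(d-j)!\,\epsilon^{d-j}/\prod_{l=j}^d(s+\alpha+l\epsilon)$. So this function is a positive rational multiple of the continuous kernel of a route.
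\end{proof}

Let $\nu$ be a finite rational combination of Dirac masses at positive rationals. We say that $\nu$ \emph{matches} $g\in\Ecal$ if they have the same mass and the same first moment. For a difference of two bundles, this is the only constraint linking the two kernels.

\begin{lemma}\label{lem:signed}
If $\nu$ matches $g$, there are nonzero bundles $\bb_0,\bb_+$ such that $\bb_0\co-\bb_+\co=g$, $\bb_0\di-\bb_+\di=\nu$ and $E_{1/3}*\bb_+\co\in\Ecal$.
\end{lemma}

\begin{proof}
Let $\bb_+$ be a large multiple of the route $(1/\alpha)$, and let $\bb_0$ realize the positive function $g+\bb_+\co$. The defect $\nu-\bb_0\di+\bb_+\di$ has zero mass and zero first moment. It is supported in $\{2\epsilon,3\epsilon,\dots\}$ for some rational $\epsilon\in(0,1/6)$. So it is a rational combination of the second differences $\delta_{(j+1)\epsilon}-2\delta_{(j+2)\epsilon}+\delta_{(j+3)\epsilon}$, $j\geq1$.

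For each such $j$, choose a route $\pi$ of total time $j\epsilon$, whose holding times are distinct and smaller than $\epsilon$. The identity
\[
E_\epsilon+E_\epsilon*E_{2\epsilon}=2E_{2\epsilon}
\]
shows that the bundles $(\pi,\epsilon)+(\pi,\epsilon,2\epsilon)$ and $2(\pi,2\epsilon)$ have the same continuous kernel. Their discrete kernels differ by the second difference above. We remove the defect by adding a multiple of one of them to $\bb_0$, and the same multiple of the other to $\bb_+$. In each route of $\bb_+$, the holding times are distinct, at most $1/\alpha$, and different from $1/3$. This gives the last claim.
\end{proof}

Let $W$ be a positive integer. With a triple of bundles $\bb=(\bb_0,\bb_+,\bb_-)$, we associate
\[
g\co(\bb)=\bb_0\co-\bb_+\co\,,\qquad h\co(\bb)=(\bb_-\co+2E_{1/3}*\bb_+\co)/W\,.
\]
We define $g\di$ and $h\di$ in the same way, with $\delta_{1/3}$ in place of $E_{1/3}$. The total weight of $\bb$ is $\int g\co(\bb)+W\int h\co(\bb)$. A measure is said to be $O(1/W)$ if it is supported in a finite set independent of $W$, and has total variation $O(1/W)$.

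\begin{lemma}\label{lem:triple}
Let $\nu$ match $g$, let $\varphi\in\Ecal$, and let $\ba$ be a bundle such that $\ba\co$ is a positive element of $\Ecal$. For all large $W$, there is a triple $\bb$ of nonzero bundles with
\[
g\co(\bb)=g\,,\qquad g\di(\bb)=\nu\,,\qquad h\co(\bb)=\ba\co+\varphi/W\,,\qquad h\di(\bb)=\ba\di+O(1/W)\,.
\]
This remains true if $(g,\nu,\varphi)$ depends on $W$ but stays bounded in a fixed finite-dimensional space.
\end{lemma}

\begin{proof}
Take $\bb_0,\bb_+$ from Lemma~\ref{lem:signed}. For some integer $W_0$, the function $W_0\ba\co+\varphi-2E_{1/3}*\bb_+\co$ is positive, so it is the continuous kernel of a bundle $\bb'$. Take $\bb_-=(W-W_0)\ba+\bb'$. In the second situation, $(g,\nu,\varphi)$ is a rational convex combination of finitely many fixed data of the same kind. Take the same combination of the corresponding triples.
\end{proof}

\subsection{The flow to be realized}\label{sec:flow}
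The two nets differ by a damping rate $\gamma$. We write $\varphi_\gamma=e^{-\gamma t}\varphi$, so that $(\varphi*\psi)_\gamma=\varphi_\gamma*\psi_\gamma$. Let
\[
\tilde S=D_\gamma*(e^{(1-\gamma)t}-1)=(1-\gamma)\,J_\gamma*1\,.
\]
As $\gamma\to0$, the function $J_\gamma$ tends to $J$ in $L^1$ and uniformly. So $\tilde S$ satisfies the inequality (A4) for small $\gamma$, and it has a positive limit at infinity. For $\Ncal$, we take $\gamma=0$. For $\Ncal'$, we take such a small rational $\gamma\in(0,1/2)$.

Put $\kappa=E_{1/2}*E_{1/3}$, and define $A$, $B$, $\bar A$, $\bar B$ by
\[
A=\kappa*E_{1/\alpha}\,,\qquad \delta-B=D_\gamma*(\delta-A)\,,\qquad \bar A=(\delta-A)*1\,,\qquad \bar B=(\delta-B)*1=D_\gamma*\bar A\,.
\]
The first moment of the probability density $A$ is $\bar\tau:=\int\bar A=5/6+1/\alpha$. We fix $\alpha$ small enough that $\alpha<\gamma$ if $\gamma>0$, and that
\begin{equation}\label{eq:starve}
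(\bar A*\tilde S)(t)\geq c\min(t^2,1)\qquad\text{for some }c>0\text{ and all }t\geq0\,.
\end{equation}
This is possible. Indeed, $\bar A$ is the tail of a sum of three exponential variables, so $e^{-\alpha t}\leq\bar A(t)\leq\hat\kappa(-\alpha)e^{-\alpha t}$, where $\hat\kappa(-\alpha)=1+O(\alpha)$. Choose $x_1$ such that $\tilde S>0$ on $[x_1,\infty)$, and let $x=\min(t,x_1)$. Since $\tilde S(t)=O(t)$, we get $(\bar A*\tilde S)(t)\geq e^{-\alpha t}\bigl(\int_0^x\tilde S-O(\alpha x^2)\bigr)$. By (A4), this is at least a positive multiple of $e^{-\alpha t}x^2$ for small $\alpha$. Finally, $\bar A*\tilde S$ has a positive limit at infinity.

The functions $\bar A$ and $\bar B$ belong to $\Ecal$, and there are $B_0,U,V\in\Ecal$ such that
\[
B=\kappa*B_0\,,\qquad (K*1)_\gamma=\kappa*U*1\,,\qquad v_\gamma=\kappa*V*1\,.
\]
Indeed, the transforms of these five functions belong to $\Q(s)$. They vanish at infinity, because $\hat K=O(s^{-3})$ and $\hat v=O(s^{-4})$. Their poles are simple, rational and at most $-\alpha$.

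Let $\Gamma$ be the function with transform $s\hat A/(1-\hat A)$. This fraction is regular at $0$, and $|\hat A|<1$ elsewhere in $\Re s\geq0$. So $\Gamma$ and $\dot\Gamma$ decay exponentially. Given $\rho>0$ and a solution $y$ as in Proposition~\ref{prop:simulation}, define
\begin{equation}\label{eq:f}
f^\circ=\rho\,\kappa*1\,,\qquad \Delta=(v-y^-)_\gamma\,,\qquad f=f^\circ+\dot\Delta+\Gamma*\Delta\,.
\end{equation}
From now on, $f$ denotes this scalar function, which is our candidate for $f_-$. It satisfies $\bar A*(f-f^\circ)=\Delta$. Since $D*G=-K$, equation~\eqref{eq:scalar} gives $D*(y^--v)+\eta K*1=y^+$. Therefore
\begin{equation}\label{eq:target}
\bar B*(f^\circ-f)+\eta(K*1)_\gamma=(y^+)_\gamma\,,\qquad \bar A*(f^\circ-f)+v_\gamma=(y^-)_\gamma\,.
\end{equation}
On $[0,1]$, we have $\Delta=-\eta(G*1)_\gamma$, so $\dot\Delta=O(t^2)$. Together with the bounds on $y$ and $\dot y$, this gives $f-f^\circ=O(\min(t^2,1))$, on $[0,\infty)$ in case~(i) of Proposition~\ref{prop:simulation} and on $[0,t_*]$ in case~(ii). The constant is independent of $\rho$, $b$, $(N_j)$ and $\eta$. Now $\kappa*1$ is bounded below by a positive multiple of $\min(t^2,1)$. We can thus fix a rational $\rho$ so large that $\rho\bar A+V$ is positive and
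\begin{equation}\label{eq:fpos}
f\geq f^\circ/2\qquad\text{on }[0,\infty)\text{ in case (i), and on }[0,t_*]\text{ in case (ii).}
\end{equation}

\subsection{The nets}\label{sec:nets}
Let $\ba$ be a bundle with $\ba\co=\rho\bar A+V$. Put $g_1=\rho\bar B$, $g_2=\rho\bar B+U$ and $g_3=B_0$. We choose matching measures $\nu_i$; this choice matters only for Theorem~\ref{th:compare}. Define $\nu_3$ by
\begin{equation}\label{eq:nu3}
\delta-\delta_{5/6}*\nu_3=(\delta-\hat K(\gamma)\delta_1)*(\delta-\delta_{\bar\tau})\,.
\end{equation}
It matches $g_3$, since $\delta_{5/6}*\nu_3$ and $B$ both have mass $1$ and first moment $\hat D(\gamma)\bar\tau$. If $\gamma>0$, let $\nu_1,\nu_2$ be any matching measures. If $\gamma=0$, take a positive rational $\epsilon$ smaller than all points of the support of $\ba\di$, and put
\begin{equation}\label{eq:nui}
\nu_i=(\delta-\hat K(0)\delta_1)*\ba\di+\beta_i\bigl(\delta_\epsilon+\tfrac12\delta_{x_i}-\tfrac12\delta_{x_i'}\bigr)\,,\qquad \beta_1=-\hat D(0)\,,\quad\beta_2=\hat K(0)-\hat D(0)\,.
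\end{equation}
Note that $\beta_2>\beta_1>0$. The masses of $\nu_i$ and $g_i$ agree, because $\int U=\hat K(0)$ and $\int V=1$. We choose the rationals $x_i,x_i'>\epsilon$ so that the first moments agree as well.

Let $W$ be large. For $i=1,2$, apply Lemma~\ref{lem:triple} to $(g_i,\nu_i,0)$ and $\ba$. We get a triple $\psi^i$, whose total weight $M_i^\circ$ is of order $W$. Apply the lemma again, to the route $(1/\alpha)$ and the data
\[
(g_3,\nu_3,0)-\sum_{i=1,2}(g_i,\nu_i,W\ba\co)/M_i^\circ\,.
\]
We get a triple $\psi^3$. The triple $\chi=\psi^1/M_1^\circ+\psi^2/M_2^\circ+\psi^3$ satisfies
\begin{equation}\label{eq:chi}
g\co(\chi)=B_0\,,\qquad h\co(\chi)=E_{1/\alpha}\,,\qquad g\di(\chi)=\nu_3\,,\qquad h\di(\chi)=\delta_{1/\alpha}+O(1/W)\,.
\end{equation}
In particular, $\chi$ has total weight $W+1$, and $\psi^3$ has total weight $W-1$.

The net is as follows.
\begin{itemize}
\item The places $p_0,p_+,p_-$ have holding time $1/3$. Three places $p_1,p_2,p_3$ have holding time $1/2$.
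\item Transition $q_+$ takes one token from each of $p_0$ and $p_+$, and puts two tokens in $p_-$.
\item Transition $q_-$ takes one token from $p_0$ and $W$ tokens from $p_-$. It puts one token in $p_1$, one in $p_2$, and $W-1$ in $p_3$.
\item For $i\in\{1,2,3\}$ and $a\in\{0,+,-\}$, each route of positive weight in $\psi^i_a$ gives a chain of transitions and places leading from $p_i$ to $p_a$, with valuations one. The place $p_i$ distributes its tokens among its chains in proportion to the weights.
\end{itemize}
This net is elementary, closed and rational.

Up to scaling, every nonzero marking of $p_1,p_2$ has the form
\begin{equation}\label{eq:marking}
(M_1,M_2)=\bigl((1-\eta)M_1^\circ,\ \eta M_2^\circ\bigr)\,,\qquad0\leq\eta\leq1\,.
\end{equation}
Put $\psi=(1-\eta)\psi^1+\eta\psi^2$. In the continuous dynamics, $X_a=\kappa*(\psi_a\co*1+\chi_a\co*z_-)$, with the additional term $2E_{1/3}*z_+$ when $a=-$. In particular, $X_0$ and $X_+$ depend only on $z_-$. By~\eqref{eq:w},
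\begin{equation}\label{eq:general}
\begin{aligned}
w_0-w_+&=\kappa*\bigl(g\co(\psi)*1+g\co(\chi)*z_-\bigr)-z_-\,,\\
(w_-+2E_{1/3}*w_+)/W&=\kappa*\bigl(h\co(\psi)*1+h\co(\chi)*z_-\bigr)-z_-\,.
\end{aligned}
\end{equation}
The same identities hold for the discrete dynamics, with $g\di,h\di,\delta_{5/6},\delta_{1/3}$ in place of $g\co,h\co,\kappa,E_{1/3}$. Substituting the continuous kernels, we obtain
\begin{equation}\label{eq:identities}
\begin{aligned}
w_0-w_+&=\bar B*(f^\circ-f_-)+\eta(K*1)_\gamma\,,\\
(w_-+2E_{1/3}*w_+)/W&=\bar A*(f^\circ-f_-)+v_\gamma\,.
\end{aligned}
\end{equation}

\section{Long-run behavior of the nets}\label{sec:proofs}

\subsection{The continuous dynamics}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $b\geq b_0$ be a large integer coprime to $k$. Given $n$, let $(N_j)$ be the sequence of Lemma~\ref{lem:conway}. We can compute a rational $\eta$ satisfying~\eqref{eq:eta}. The marking associated with $n$ is~\eqref{eq:marking}, multiplied by a common denominator. By homogeneity, it suffices to study the marking~\eqref{eq:marking}.

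\emph{Suppose that $n\notin H$.} Set $f_-=f$ and $z_+=X_+$. The flows are nonnegative by~\eqref{eq:fpos}. Comparing~\eqref{eq:identities} with~\eqref{eq:target}, we get
\begin{equation}\label{eq:run}
w_+=0\,,\qquad w_0=(y^+)_\gamma\,,\qquad w_-=W(y^-)_\gamma\,.
\end{equation}
By Proposition~\ref{prop:wellposed}, this is the trajectory of the net.

In $\Ncal'$, we have $\gamma>0$, and $y,\dot y$ are bounded. So $w\to0$, $\dot w\to0$ and, by~\eqref{eq:f}, $f_-\to\rho$. Every circuit of the net passes through $q_-$, so $m$ and all the other flows converge too. The limit is a stationary solution of throughput $\rho$.

In $\Ncal$, the function $w_0=y^+$ has no limit, by Proposition~\ref{prop:simulation}(i). By~\eqref{eq:identities}, $f_-$ has no limit either. Introduce the affine functions
\[
\Phi_0(\varrho)=\hat D(0)\bar\tau(\rho-\varrho)+\eta\hat K(0)\,,\qquad \Phi_-(\varrho)=W\bigl(\bar\tau(\rho-\varrho)+1\bigr)\,.
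\]
As $f_-$ is bounded and $\bar A,\bar B$ are integrable, averaging~\eqref{eq:identities} gives
\begin{equation}\label{eq:average}
\frac1t\int_0^tw_a=\Phi_a\bigl(z_-(t)/t\bigr)+o(1)\qquad(a\in\{0,-\})\,.
\end{equation}
Since $N_j\to\infty$, the average of $w_0$ tends to $0$. So $z_-(t)/t$ tends to the root of $\Phi_0$, which is at least $\rho/2$ by~\eqref{eq:fpos}. In both nets, $M_1+M_2\leq\max(M_1^\circ,M_2^\circ)$, and (ii) follows.

\emph{Suppose that $n\in H$.} We use Proposition~\ref{prop:simulation}(ii). Write $\Delta=-\theta e^{(1-\gamma)t-t_*}+\Delta_1$. The function $\Delta_1$ is bounded on $[0,t_{\mathrm{e}}]$. For $t\geq t_{\mathrm{e}}$, it equals $(v-\theta+y_1)_\gamma$, so that it is $O(\eta+e^{-0.9(t-t_{\mathrm{e}})})$, together with its first two derivatives. Since $s+\hat\Gamma(s)=s/(1-\hat A(s))$ is positive at $s=1-\gamma$, formula~\eqref{eq:f} gives
\[
f(t)=\rho-C_*e^{(1-\gamma)t}+\vartheta(t)\qquad(t\geq t_*)
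\]
for some $C_*>0$. Here $\vartheta$ and $\dot\vartheta$ are $o(1)$ as $b\to\infty$, uniformly in $t\geq t_*$ and in $n$, because $t_*-t_{\mathrm{e}}\geq cb$ and $\eta=O(e^{-Pb})$.

Let $t_0$ be the first zero of $f$ after $t_*$. Before $t_0$, set $f_-=f$ and $z_+=X_+$, so that~\eqref{eq:run} holds. After $t_0$, set $f_-=0$ and $z_+=X_0-z_-$. The counter $z_+$ is continuous, since $w_0(t_0)=0$, and it is nondecreasing. After $t_0$, we have $w_0=0$, and $w_-$ is nondecreasing. By Proposition~\ref{prop:wellposed}, it only remains to check that $w_+\geq0$ after $t_0$.

For $t\geq t_0$, we have $y^+=0$, so~\eqref{eq:identities} and~\eqref{eq:target} give $w_+=\bar B*(f_--f)$. The function $f_--f$ vanishes before $t_0$. Since $f(t_0)=0$, we have, for $x\geq0$,
\[
(f_--f)(t_0+x)=\bigl(\rho+\vartheta(t_0)\bigr)\bigl(e^{(1-\gamma)x}-1\bigr)+\bigl(\vartheta(t_0)-\vartheta(t_0+x)\bigr)\,.
\]
The last bracket is $o(1)\min(x,1)$, and $\bar B$ is bounded and integrable. Hence
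\[
w_+(t_0+x)=(\rho+o(1))\,(\bar A*\tilde S)(x)+o(1)\min(x^2,1)\,.
\]
By~\eqref{eq:starve}, this is nonnegative for all $x$, once $b$ is large enough, independently of $n$. So $q_-$ never fires after $t_0$. The rest of the net is acyclic, so $m$ and the flows tend to zero exponentially, and $w$ converges. This proves (i).
\end{proof}

\subsection{Comparison with the discrete dynamics}

\begin{proof}[Proof of Theorem~\ref{th:compare}]
Here $\gamma=0$, and the marking is~\eqref{eq:marking}. We first determine the positive stationary throughputs. Let $z_-$ be affine with slope $\varrho>0$. The first term in the equation for $z_+$ in~\eqref{eq:discrete} cannot attain the minimum, as this would give $w_0=-\varrho t_{\mathrm{s}}<0$. So~\eqref{eq:discrete} holds if and only if $w_+=0$ and $\min(w_0,w_-)=0$. The discrete kernels have the same masses and first moments as the continuous ones. Hence, when $w_+=0$, the discrete form of~\eqref{eq:general} gives $w_0=\Phi_0(\varrho)$ and $w_-=\Phi_-(\varrho)$. Therefore $\varrho>0$ is a stationary throughput if and only if
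\begin{equation}\label{eq:stationary}
\min\bigl(\Phi_0(\varrho),\Phi_-(\varrho)\bigr)=0\,.
\end{equation}

(i) Let $\eta\in[0,1]$, and let $\epsilon$ be as in~\eqref{eq:nui}. Define $z(t)=0$ for $t<5/6+\epsilon$, and
\begin{equation}\label{eq:renewal}
z=\delta_{5/6}*\bigl(h\di(\psi)*1+h\di(\chi)*z\bigr)\qquad\text{for }t\geq5/6+\epsilon\,.
\end{equation}
This is a renewal equation. Its forcing term is nondecreasing and bounded by $\rho\bar\tau+1$, and its kernel is a probability measure on $[5/6,\infty)$. So $z$ is nondecreasing, and it increases by at most $(\rho\bar\tau+1)(1+6x/5)$ on any interval of length $x$. The measure $h\di(\chi)-\delta_{1/\alpha}$ is $O(1/W)$ and has zero mass, and $h\di(\psi)=\ba\di+O(1/W)$. It follows that
\[
(\delta-\delta_{\bar\tau})*z=\delta_{5/6}*\ba\di*1+O(1/W)\,,
\]
uniformly in $t$ and $\eta$.

Set $z_-=z$ and $z_+=X_+$. By the discrete form of~\eqref{eq:general}, together with~\eqref{eq:chi} and~\eqref{eq:nu3},
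\[
w_0=\delta_{5/6}*\bigl((1-\eta)\nu_1+\eta\nu_2\bigr)*1-(\delta-\hat K(0)\delta_1)*(\delta-\delta_{\bar\tau})*z\,.
\]
For $t<5/6+\epsilon$, we have $w_0=0$ and $w_-\geq0$. For $t\geq5/6+\epsilon$, we have $w_-=0$ by~\eqref{eq:renewal}, and $w_0\geq\beta_1/2-O(1/W)$ by~\eqref{eq:nui}. We take $W$ so large that this bound is positive. Then $w_+=0$ and $\min(w_0,w_-)=0$ at all times, so these counters solve~\eqref{eq:discrete}.

Let $\varrho=\rho+1/\bar\tau$. We have $\Phi_-(\varrho)=0$ and $\Phi_0(\varrho)\geq\beta_1>0$, so $\varrho$ is a stationary throughput. By~\eqref{eq:renewal}, for large $t$, the number $z(t)-\varrho t$ is an average of earlier values of the same function. So this function is bounded. Every other counter is, for large $t$, a constant plus a finite combination of translates of $z$. By homogeneity, (i) holds with $c_i=\varrho/M_i^\circ$.

(ii) Since $r(b)=\sigma(b)=1$, Proposition~\ref{prop:simulation}(i) applies to the constant sequence $N_j=b$. Condition~\eqref{eq:eta} defines an open interval of values of $\eta$, hence of $M_2/M_1$. As in the previous proof, the continuous trajectory satisfies~\eqref{eq:run} and~\eqref{eq:average}, and does not converge. The gaps between the windows are now bounded, so the averages of $w_0$ and $w_-$ have positive lower limits. Thus every limit point $\varrho$ of $z_-(t)/t$ satisfies $\varrho\geq\rho/2$, $\Phi_0(\varrho)>0$ and $\Phi_-(\varrho)>0$. By~\eqref{eq:stationary}, it is not a stationary throughput.
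\end{proof}

\section{Conclusion}
One priority pattern, surrounded by linear routing, is enough to make convergence and throughput undecidable for the continuous dynamics of a bounded net. Moreover, the discrete and continuous dynamics share their stationary solutions, but either of them can be the one that departs from them.

Our nets have the nonlinear part of the call center, but they are not realistic models of one. They are large, they have three arcs of valuation greater than one, and their tokens change roles instead of returning to fixed pools. The simulation also relies on exact relations between the rational parameters. A general convergence theorem must therefore use more than the pattern of priorities and synchronizations. We do not know whether it is decidable that an elementary net converges from \emph{every} initial marking.

\end{document}
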